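# A SHORT PROOF OF OPTIMALITY CONDITIONS FOR NONSMOOTH CONE-CONSTRAINED PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia obtained pointbased and fuzzy necessary optimality conditions for programs with an Asplund decision space and a locally Lipschitzian cone constraint in an arbitrary Banach space. We give a shorter proof of these conditions, under the original assumptions, and of the subgradient estimate for supremum functions behind them. On a compact set, the supremum is replaced by a logarithmic smoothing of finitely many of the functions. At each point this smoothing has the same regular subgradients as one of their convex combinations. One minimization and the fuzzy sum rule then give the estimate.

**Key words:** cone constraints, supremum functions, regular and limiting subgradients, coderivatives, smoothing

**MSC subject classifications:** 49J52, 49J53, 90C34, 90C46

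## 1 Introduction

This note concerns the *cone-constrained program*

$$
\text{minimize }\ \vartheta(x)\quad\text{subject to}\quad f(x)\in-\Theta,\quad x\in\Omega. \tag{1.1}
$$

Here $f\colon X\to Y$ is a locally Lipschitzian mapping from an Asplund space into a Banach space, $\Theta\subset Y$ is a closed convex cone, $\Omega\subset X$ is closed, and $\vartheta$ is lower semicontinuous (l.s.c.). Semi-infinite programs correspond to $Y=\mathcal C(T)$ or $Y=l^\infty(T)$. These spaces are usually not Asplund, so the calculus of regular subgradients cannot be applied in $Y$.

The main theorem of Mordukhovich and Nghia [7, Theorem 4.1] is a *pointbased multiplier rule* for (1.1), valid under a normal compactness and a qualification condition on the pair $(\vartheta,\Omega)$. Its difficulty lies in [7, Theorem 3.2], which approximates limiting subgradients of $\sup_{y^*\in\Lambda}\langle y^*,f\rangle$ by regular subgradients of single scalarizations $\langle y^*,f\rangle$. That estimate also yields their *fuzzy* optimality conditions [7, Theorem 5.2]. Our goal is to prove all three results by a simpler argument.

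The proof of the estimate in [7] restricts to a finite-dimensional subspace and selects finitely many functions by compactness. We borrow these two steps. That proof continues with an auxiliary constrained program, Ekeland's principle, and a nonsmooth Fritz John rule. It then excludes the abnormal case, renormalizes the multipliers, and returns from limiting to regular subgradients.

The closest later work known to us is by Pérez-Aros [9], who treats arbitrary l.s.c. families by means of robust infima, Ekeland's principle, the fuzzy sum rule, and a fuzzy maximum rule. His data are more general than ours. His estimate [9, Theorem 3.8] involves sums of subgradients taken at different points, whereas the coderivative conditions for (1.1) need a subgradient of one combined function at one point.

Our argument replaces the finite maximum by its *log-sum-exp smoothing*. The gradient of the smoothing is a probability vector, so the multipliers are given by a formula and are already normalized. No auxiliary program, multiplier rule, or maximum rule is needed, and Ekeland's principle enters only inside the standard sum rules, which [7] and [9] use as well. The smoothing itself is classical [2, 8]; the normalized form used below appears, for instance, in [1], and a related smoothing is used for optimal control in [4]. Deriving multiplier rules by minimizing a penalized function over a compact ball is also an old idea; see McShane [5]. Our contribution is to use these devices to shorten the proof in [7].

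Section 2 collects the definitions and three standard facts. Section 3 proves the supremum estimates. Sections 4 and 5 deduce the pointbased and the fuzzy optimality conditions. We do not revisit the applications in [7, Sections 6 and 7].

We write $\mathbb B_r(x)$ for a closed ball, $\operatorname{co}$ for the convex hull, $\operatorname{cl}^*$ for the weak* closure, and $\delta(\cdot;\Omega)$ for the indicator function of $\Omega$. For a finite-dimensional subspace $L\subset X$, let $\|v^*\|_L$ be the norm of the restriction of $v^*\in X^*$ to $L$. The sets $\{v^*\mid \|v^*\|_L<\varepsilon\}$ form a base of weak* neighborhoods of the origin.

## 2 Tools of Generalized Differentiation

Let $X$ be Asplund, and let $\varphi\colon X\to(-\infty,\infty]$ be finite at $\bar x$. The *regular subdifferential* $\widehat\partial\varphi(\bar x)$ consists of those $x^*\in X^*$ for which

$$
\liminf_{x\to\bar x}\frac{\varphi(x)-\varphi(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge0 .
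$$

The *limiting subdifferential* $\partial\varphi(\bar x)$ consists of the weak* limits of sequences $x_n^*\in\widehat\partial\varphi(x_n)$ with $x_n\to\bar x$ and $\varphi(x_n)\to\varphi(\bar x)$. Taking instead the limits of $\lambda_nx_n^*$ with $\lambda_n\downarrow0$ gives the *singular subdifferential* $\partial^\infty\varphi(\bar x)$. The normal cones are $\widehat N(\cdot;\Omega):=\widehat\partial\delta(\cdot;\Omega)$ and $N(\cdot;\Omega):=\partial\delta(\cdot;\Omega)$.

A set $\Omega$ is *sequentially normally compact* (SNC) at $\bar x$ if every weak* null sequence $x_n^*\in\widehat N(x_n;\Omega)$ with $x_n\to\bar x$ is norm null. A function $\varphi$ is *SNEC* at $\bar x$ if its epigraph is SNC at $(\bar x,\varphi(\bar x))$. The indicator of $\Omega$ is SNEC at $\bar x$ exactly when $\Omega$ is SNC there, and its singular subdifferential is $N(\bar x;\Omega)$.

We use the following facts. In each of them the functions are finite at $\bar x$ and l.s.c. around $\bar x$.

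**(F1) Fuzzy sum rule** [3, Theorem 2]. If $\bar x$ locally minimizes $\varphi_1+\dots+\varphi_k$, then for every $\eta>0$ and every weak* neighborhood $V^*$ of the origin there are $x_i\in\mathbb B_\eta(\bar x)$ with $|\varphi_i(x_i)-\varphi_i(\bar x)|\le\eta$ and
$$
0\in\widehat\partial\varphi_1(x_1)+\dots+\widehat\partial\varphi_k(x_k)+V^*.
$$

**(F2) Limiting sum rule** [6, Theorem 3.36]. If one of $\varphi_1,\varphi_2$ is SNEC at $\bar x$ and $\partial^\infty\varphi_1(\bar x)\cap(-\partial^\infty\varphi_2(\bar x))=\{0\}$, then
$$
\partial(\varphi_1+\varphi_2)(\bar x)\subset\partial\varphi_1(\bar x)+\partial\varphi_2(\bar x),
$$
and the same inclusion holds for $\partial^\infty$. Both hypotheses hold if one of the functions is Lipschitzian around $\bar x$.

**(F3) Normals to epigraphs** [6, Definition 1.77, Theorems 2.34 and 2.38]. Let $(x^*,-t)\in N((\bar x,\varphi(\bar x));\operatorname{epi}\varphi)$. Then $x^*/t\in\partial\varphi(\bar x)$ if $t>0$, and $x^*\in\partial^\infty\varphi(\bar x)$ if $t=0$.

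Next we recall the coderivatives of [7]. Put
$$
\Theta_+:=\{y^*\in Y^*\mid\langle y^*,y\rangle\ge0\text{ for all }y\in\Theta\},\qquad
\operatorname{epi}_\Theta f:=\{(x,y)\mid y-f(x)\in\Theta\}.
$$
The *regular $\Theta$-coderivative* is
$$
\widehat D^*f(x)(y^*):=\{x^*\mid(x^*,-y^*)\in\widehat N((x,f(x));\operatorname{epi}_\Theta f)\}.
$$
For $y^*\in\Theta_+$ and $(u,y)\in\operatorname{epi}_\Theta f$ we have $\langle y^*,y\rangle\ge\langle y^*,f(u)\rangle$. Consequently
$$
\widehat\partial\langle y^*,f\rangle(x)\subset\widehat D^*f(x)(y^*)\quad\text{for all }y^*\in\Theta_+. \tag{2.1}
$$

Consider $x_\alpha\to\bar x$ and $x_\alpha^*\in\widehat D^*f(x_\alpha)(y_\alpha^*)$. We write:

- $x^*\in\overline D{}^*_Nf(\bar x)(y^*)$ if $(x^*,y^*)$ is the weak* limit of such a *net* $(x_\alpha^*,y_\alpha^*)$;
- $x^*\in\breve D^*_Nf(\bar x)(y^*)$ if it is a weak* *cluster point* of such a *sequence*;
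- $x^*\in D^*_Nf(\bar x)(y^*)$ if it is the weak* *limit* of such a *sequence*.

All three mappings are positively homogeneous. We treat them together as follows.

**Convention.** The symbol $D^*$ may always be read as $\overline D{}^*_N$. If $X$ is separable, it may be read as $\breve D^*_N$. If $X$ is separable and the unit ball of $Y^*$ is weak* sequentially compact, it may be read as $D^*_N$.

The last two cases are stated in [7] for $\dim X<\infty$. Separability is all that the proof needs.

## 3 Subgradients of Suprema via Smoothing

The first lemma approximates a finite maximum by a function that is tangent, at every point, to a convex combination of the data.

**Lemma 3.1 (smoothing of finite maxima).** *Let $g_1,\dots,g_m$ be locally Lipschitzian on an open set $U\subset X$, and let $\gamma>0$. There is a continuous function $G\colon U\to\mathbb R$ with the following properties:*

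**(i)** $\max_ig_i-\gamma\le G\le\max_ig_i$ *on $U$.*

**(ii)** *For each $x\in U$ there is $g\in\operatorname{co}\{g_1,\dots,g_m\}$ with $|g(x)-G(x)|\le\gamma$ and $\widehat\partial g(x)=\widehat\partial G(x)$.*

**Proof.** Take $\beta>0$ with $\log m\le\beta\gamma$, and set
$$
\sigma(t):=\frac1\beta\log\Big(\frac1m\sum_{i=1}^me^{\beta t_i}\Big),\qquad t\in\mathbb R^m .
$$
This function is smooth and convex, $\sigma(0)=0$, and $\nabla\sigma(t)=\big(e^{\beta t_i}/\sum_je^{\beta t_j}\big)_i$ is a probability vector. Hence
$$
\max_it_i-\gamma\le\sigma(t)\le\langle\nabla\sigma(t),t\rangle\le\max_it_i. \tag{3.1}
$$
The first inequality keeps only the largest term of the sum, and the second is the gradient inequality between $t$ and $0$.

Define $G:=\sigma(g_1,\dots,g_m)$. Given $x$, put $\lambda:=\nabla\sigma(g_1(x),\dots,g_m(x))$ and $g:=\sum_i\lambda_ig_i$. Then (3.1) gives (i) and $|g(x)-G(x)|\le\gamma$. Since $\sigma$ is differentiable and the $g_i$ are Lipschitzian around $x$,
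$$
G(u)-G(x)=g(u)-g(x)+o(\|u-x\|).
$$
Thus $G$ and $g$ have the same regular subgradients at $x$. $\triangle$

The next theorem is the key step. Its functions need not have a common Lipschitz constant, and their supremum may take the value $\infty$.

**Theorem 3.2 (subgradients of the supremum of a convex family).** *Let $U$ be an open subset of an Asplund space $X$, let $\mathcal G$ be a nonempty convex set of locally Lipschitzian functions on $U$, and let $\psi:=\sup_{g\in\mathcal G}g$. Define*
$$
J:=\big\{(x,g(x),v^*)\ \big|\ x\in U,\ g\in\mathcal G,\ v^*\in\widehat\partial g(x)\big\}\subset X\times\mathbb R\times X^*,
$$
*where $X^*$ carries the weak\* topology. If $\psi$ is finite at $\bar x\in U$ and $x^*\in\partial\psi(\bar x)$, then $(\bar x,\psi(\bar x),x^*)$ belongs to the closure of $J$.*

**Proof.** By the definition of $\partial\psi$, the given triple is a limit of triples $(x_n,\psi(x_n),x_n^*)$ with $x_n^*\in\widehat\partial\psi(x_n)$. So it suffices to treat $x^*\in\widehat\partial\psi(\bar x)$. Replacing every $g$ by $g(\bar x+\cdot)-\psi(\bar x)-\langle x^*,\cdot\rangle$ transforms $J$ by a homeomorphism. We may therefore assume that $\bar x=0$, $\psi(0)=0$, and $x^*=0$.

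Fix $\varepsilon>0$ and a finite-dimensional subspace $L\subset X$. It is enough to find $(x,g(x),v^*)\in J$ with
$$
\|x\|<\varepsilon,\qquad|g(x)|<2\varepsilon,\qquad\|v^*\|_L<2\varepsilon. \tag{3.2}
$$

Since $0\in\widehat\partial\psi(0)$, there is $r\in(0,\min\{1,\varepsilon\})$ such that $\mathbb B_r(0)\subset U$ and $\psi>-\varepsilon r$ on $\mathbb B_r(0)$. The open sets $\{g>-\varepsilon r\}$, $g\in\mathcal G$, thus cover the compact set $K:=L\cap\mathbb B_r(0)$. Hence there are $g_1,\dots,g_m\in\mathcal G$ and $\gamma\in(0,\varepsilon)$ with $\max_ig_i-\gamma>-\varepsilon r$ on $K$. The function $G$ from Lemma 3.1 then satisfies $G>-\varepsilon r$ on $K$ and $G(0)\le\psi(0)=0$.

Let $z$ minimize $G+\varepsilon\|\cdot\|$ over $K$. Then
$$
-\varepsilon r+\varepsilon\|z\|<G(z)+\varepsilon\|z\|\le G(0)\le0,
$$
so $\|z\|<r$ and $-\varepsilon<G(z)\le0$. In particular, $z$ is a local minimizer on $X$ of $G+p$, where $p:=\varepsilon\|\cdot\|+\delta(\cdot;L)$.

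Every regular subgradient $w^*$ of $p$ satisfies $\|w^*\|_L\le\varepsilon$, because $p$ is $\varepsilon$-Lipschitzian on $L$. Applying (F1) with $V^*=\{\|\cdot\|_L<\varepsilon\}$ and a small $\eta$, we obtain $x$ and $v^*\in\widehat\partial G(x)$ with
$$
\|x\|<r,\qquad|G(x)|<\varepsilon,\qquad\|v^*\|_L<2\varepsilon .
$$
Lemma 3.1(ii) and the convexity of $\mathcal G$ give $g\in\mathcal G$ with $v^*\in\widehat\partial g(x)$ and $|g(x)|<\varepsilon+\gamma$. This proves (3.2). $\triangle$

When $X=\mathbb R^n$, as in semi-infinite programming, even (F1) is unnecessary. Take $L=X$ with the Euclidean norm and minimize $G+(\varepsilon/r)\|\cdot\|^2$ instead. Again $\|z\|<r$ and $-\varepsilon<G(z)\le0$, and now $x:=z$ and $v^*:=-2\varepsilon z/r\in\widehat\partial G(z)$ will do.

For the rest of the note we work in the setting of [7].

**Standing Assumptions.** $X$ is Asplund and $Y$ is Banach. The cone $\Theta\subset Y$ is closed and convex, the set $\Omega\subset X$ is closed, and $\vartheta\colon X\to(-\infty,\infty]$ is l.s.c. and finite at the reference point $\bar x$. The mapping $f\colon X\to Y$ is Lipschitzian around $\bar x$.

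The following corollary contains Theorems 3.2 and 3.3 of [7].

**Corollary 3.3 (fuzzy and pointbased estimates for scalarized suprema).** *Let $\emptyset\ne\Lambda\subset\Theta_+$, let $\psi:=\sup_{y^*\in\Lambda}\langle y^*,f\rangle$ be finite at $\bar x$, and let $x^*\in\partial\psi(\bar x)$.*

**(i)** *For every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of the origin there are $x_\varepsilon\in\mathbb B_\varepsilon(\bar x)$ and $y_\varepsilon^*\in\operatorname{co}\Lambda$ with*
$$
x^*\in\widehat\partial\langle y_\varepsilon^*,f\rangle(x_\varepsilon)+V^*\quad\text{and}\quad|\langle y_\varepsilon^*,f(x_\varepsilon)\rangle-\psi(\bar x)|<\varepsilon .
$$

**(ii)** *If $\Lambda$ is bounded, there is $y^*\in\operatorname{cl}^*\operatorname{co}\Lambda$ with $x^*\in D^*f(\bar x)(y^*)$ and $\langle y^*,f(\bar x)\rangle=\psi(\bar x)$.*

**Proof.** Apply Theorem 3.2 to $\mathcal G:=\{\langle y^*,f\rangle\mid y^*\in\operatorname{co}\Lambda\}$ on an open ball around $\bar x$ where $f$ is Lipschitzian. This is assertion (i). In view of (2.1), it also gives a net with $y_\alpha^*\in\operatorname{co}\Lambda$, $x_\alpha^*\in\widehat D^*f(x_\alpha)(y_\alpha^*)$, and
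$$
x_\alpha\to\bar x,\qquad\langle y_\alpha^*,f(x_\alpha)\rangle\to\psi(\bar x),\qquad x_\alpha^*\xrightarrow{w^*}x^* .
$$
If $\Lambda$ is bounded, then $\langle y_\alpha^*,f(\bar x)\rangle\to\psi(\bar x)$, and $(y_\alpha^*)$ has a weak* cluster point $y^*$ by the Banach–Alaoglu theorem. This proves (ii) for $\overline D{}^*_N$.

For bounded $\Lambda$, the third components of the points of $J$ lie in a fixed closed ball of $X^*$. If $X$ is separable, that ball is weak* metrizable, so the net can be chosen to be a sequence. This proves (ii) for $\breve D^*_N$. If the unit ball of $Y^*$ is also weak* sequentially compact, take $y^*$ to be the limit of a subsequence, which proves (ii) for $D^*_N$. $\triangle$

## 4 Pointbased Optimality Conditions

We now prove the main theorem [7, Theorem 4.1]. As in [7], we consider the maximum of the cost and the scalarized constraints. Passing to the epigraph makes the cost one more member of the supremum. Corollary 3.3 then produces both multipliers at once, with no maximum rule and no distinction between active and inactive constraints.

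Put $\Xi:=\{y^*\in\Theta_+\mid\|y^*\|=1\}$. By convex separation,
$$
f(x)\in-\Theta\iff\langle y^*,f(x)\rangle\le0\ \text{ for all }y^*\in\Xi. \tag{4.1}
$$

**Theorem 4.1 (multiplier rule for cone-constrained programs).** *Let $\bar x$ be a local optimal solution to (1.1) under the standing assumptions. Suppose that $\vartheta$ is SNEC at $\bar x$ or $\Omega$ is SNC at $\bar x$, and that*
$$
\partial^\infty\vartheta(\bar x)\cap\big(-N(\bar x;\Omega)\big)=\{0\}.
$$
*Both requirements hold if $\vartheta$ is Lipschitzian around $\bar x$. Then, with $D^*$ as in the Convention of Section 2, at least one of the following assertions is true:*

**(i)** *There is $y^*\in\Theta_+$ with $\langle y^*,f(\bar x)\rangle=0$ and*
$$
0\in\partial\vartheta(\bar x)+D^*f(\bar x)(y^*)+N(\bar x;\Omega).
$$

**(ii)** *There is $y^*\in\operatorname{cl}^*\operatorname{co}\Xi$ with $\langle y^*,f(\bar x)\rangle=0$ and*
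$$
0\in\partial^\infty\vartheta(\bar x)+D^*f(\bar x)(y^*)+N(\bar x;\Omega).
$$

**Proof.** Put $h:=\vartheta+\delta(\cdot;\Omega)$ and $\bar r:=\vartheta(\bar x)$. Order $Y\times\mathbb R$ by the cone $\Theta\times\mathbb R_+$, and define
$$
F(x,r):=(f(x),r-\bar r),\qquad\Lambda:=(\Xi\times\{0\})\cup\{(0,1)\},\qquad\psi:=\sup_{\ell\in\Lambda}\langle\ell,F\rangle .
$$
The function $\psi$ is Lipschitzian around $(\bar x,\bar r)$ and vanishes there. It is nonnegative on $\operatorname{epi}h$ near that point: by (4.1), a pair $(x,r)\in\operatorname{epi}h$ with $\psi(x,r)<0$ would give a feasible $x$ with $\vartheta(x)\le r<\bar r$. Thus $(\bar x,\bar r)$ locally minimizes $\psi+\delta(\cdot;\operatorname{epi}h)$, and (F2) yields
$$
(x^*,t)\in\partial\psi(\bar x,\bar r)\quad\text{with}\quad(-x^*,-t)\in N((\bar x,\bar r);\operatorname{epi}h).
$$

The factor $\mathbb R$ does not affect the conditions in the Convention. So Corollary 3.3(ii), applied to $F$, gives $(y^*,s)\in\operatorname{cl}^*\operatorname{co}\Lambda\subset\Theta_+\times\mathbb R_+$ with
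$$
\langle y^*,f(\bar x)\rangle=0\quad\text{and}\quad(x^*,t)\in D^*F(\bar x,\bar r)(y^*,s).
$$
Up to the order of coordinates, the epigraph of $F$ is the product of $\operatorname{epi}_\Theta f$ and the half-plane $\{(r,q)\mid q\ge r-\bar r\}$. Hence $\widehat D^*F(x,r)(z^*,\tau)\subset\widehat D^*f(x)(z^*)\times\{\tau\}$ for all arguments. Passing to the limit gives $x^*\in D^*f(\bar x)(y^*)$ and $t=s\ge0$.

If $t>0$, then (F3) and (F2) give
$$
-x^*/t\in\partial h(\bar x)\subset\partial\vartheta(\bar x)+N(\bar x;\Omega),
$$
so (i) holds with the multiplier $y^*/t$.

If $t=0$, the same facts give
$$
-x^*\in\partial^\infty h(\bar x)\subset\partial^\infty\vartheta(\bar x)+N(\bar x;\Omega).
$$
The convex hull of $(\operatorname{cl}^*\operatorname{co}\Xi)\times\{0\}$ and $(0,1)$ is weak* compact, so it contains $\operatorname{cl}^*\operatorname{co}\Lambda$ and hence $(y^*,0)$. Therefore $y^*\in\operatorname{cl}^*\operatorname{co}\Xi$, and (ii) holds. $\triangle$

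## 5 Fuzzy Optimality Conditions without Qualifications

Finally we recover [7, Theorem 5.2]. The short deduction from the supremum estimate is the one given in [7], and we include it for completeness.

**Theorem 5.1 (fuzzy multiplier rule).** *Let $\bar x$ be a local optimal solution to (1.1) under the standing assumptions. For every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of the origin there are $x_0,x_1,x_\varepsilon\in\mathbb B_\varepsilon(\bar x)$ and $y_\varepsilon^*\in\Theta_+$ such that $x_1\in\Omega$, $|\vartheta(x_0)-\vartheta(\bar x)|\le\varepsilon$, $|\langle y_\varepsilon^*,f(x_\varepsilon)\rangle|\le\varepsilon$, and*
$$
0\in\widehat\partial\vartheta(x_0)+\widehat\partial\langle y_\varepsilon^*,f\rangle(x_\varepsilon)+\widehat N(x_1;\Omega)+V^* .
$$

**Proof.** We may assume that $f$ is Lipschitzian on $\mathbb B_\varepsilon(\bar x)$. Choose a weak* neighborhood $W^*$ of the origin with $W^*+W^*\subset V^*$. By (4.1), the function $\psi:=\sup_{y^*\in\Theta_+}\langle y^*,f\rangle$ is the indicator of $f^{-1}(-\Theta)$. So $\bar x$ locally minimizes $\vartheta+\delta(\cdot;\Omega)+\psi$.

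By (F1) there are $x_0,x_1,x_2\in\mathbb B_{\varepsilon/2}(\bar x)$ and $x^*\in\widehat\partial\psi(x_2)$ with $|\vartheta(x_0)-\vartheta(\bar x)|\le\varepsilon/2$, $x_1\in\Omega$, $\psi(x_2)=0$, and
$$
0\in\widehat\partial\vartheta(x_0)+\widehat N(x_1;\Omega)+x^*+W^* .
$$
It remains to apply Corollary 3.3(i) to $x^*$ at the point $x_2$, with $\Lambda=\Theta_+$, the radius $\varepsilon/2$, and the neighborhood $W^*$. $\triangle$
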